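\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tO}{\tilde O}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\allowdisplaybreaks

\begin{document}

\textbf{UDC} 519.85

\begin{center}
\textbf{\large Accelerated methods for saddle-point problems\\ with many nonlinear summands}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study unconstrained smooth strongly convex--strongly concave problems $\min_x\max_y\{r(x)+\sum_{j=1}^nF_j(x,y)-h(y)\}$, in which every $F_j$ is convex--concave and every term has its own gradient oracle. The coupling of $x$ and $y$ is measured by one Lipschitz constant, defined through a sum of squares over $j$. We construct a randomized method that calls each summand, in expectation and up to logarithmic factors, no more often than would be necessary if it were the only summand and had this coupling constant. The numbers of calls to $\nabla r$ and $\nabla h$ are nearly optimal at the same time. Any fixed number of summands may have their own coupling constants. For an average of $n$ functions with individual condition numbers $a$ in $x$ and $b$ in $y$, and with mean-square coupling number $c$, the cost is
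$$\tO\Big(n+\sqrt{n(a+b)}+\sqrt n\,c+n^{1/4}\sqrt{c\sqrt{ab}}\Big).$$
We prove that this bound is optimal up to logarithms among randomized zero-respecting methods, which include linear-span methods. For such methods the term $\sqrt n\,c$ is necessary even when the summands are bilinear and their norms are bounded individually.
\end{abstract}

\textbf{Keywords:} saddle-point problem, accelerated method, sliding, finite sum, variance reduction, lower bound.

\section{Introduction}

The terms of an objective function often differ greatly in smoothness and in the price of a gradient. It is then natural to count the calls to each term separately, and to ask whether a difficult term forces extra calls to the others.

Let us recall the answer for minimization. If $r+g$ is $\mu$-strongly convex, and the convex functions $r,g$ have $L_r$- and $L_g$-Lipschitz gradients, accelerated gradient sliding \cite{LO} needs only
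$$\tO\big(\sqrt{L_r/\mu}\big)\ \text{ calls to }\nabla r\qquad\text{and}\qquad \tO\big(\sqrt{L_g/\mu}\big)\ \text{ calls to }\nabla g .$$
Thus each term costs as much as it would cost alone. With randomization, this \emph{separation of complexities} extends to sums of arbitrarily many convex functions \cite{LZ,AZ,JST}. For deterministic methods it fails when the number of terms is large \cite{WS}.

Alkousa, Dvinskikh, Stonyakin, Gasnikov and Kovalev \cite{ADSGK} took up this question for saddle-point problems with one nonlinear coupling. In their conclusion they proposed to treat more summands and incremental oracles, which leads to the problem
\begin{equation}\label{P}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\Big\{r(x)+\sum_{j=1}^nF_j(x,y)-h(y)\Big\}.
\end{equation}
The case $n=1$ was recently settled by Podlipnova et al.\ \cite{Pod}. For larger $n$ one can evaluate the whole sum at every step, or use the sliding and variance-reduced methods of \cite{BGK,JST}. The bounds of the latter methods are linear in the curvatures of the $F_j$, whereas for $n=1$ these curvatures enter through square roots.

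In this paper we prove, up to logarithmic factors, separation of complexities for \eqref{P} with smooth strongly convex $r,h$ and any number of smooth convex--concave summands. The summands share one sum-of-squares coupling constant, and a fixed number of them may have their own.

The difficulty is the following. An accelerated method evaluates gradients at an averaged point, which lags behind the current iterate. In a saddle-point problem this lag produces a systematic error. The errors of $n$ summands can add up linearly, and variance reduction does not remove them. We show that an occasional proximal step on a single summand changes the error so that only its square enters the analysis. Each such step is expensive, but so few are needed that their cost is comparable to that of the ordinary steps.

Section 2 gives the assumptions. Section 3 reviews the known bounds and states the main results i)--iii). Section 4 contains the auxiliary statements (Lemmas 1--5) and derives the main results from them. The lemmas are proved in the appendix.

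\section{Problem statement}

All norms are Euclidean. The functions $r$ and $h$ are $\mu_x$- and $\mu_y$-strongly convex, with $\mu_x,\mu_y>0$, and have $L_x$- and $L_y$-Lipschitz gradients. Each $F_j$ is continuously differentiable, convex in $x$ and concave in $y$. For all $x,x',y,y'$ we assume
\begin{align}
\|\nabla_xF_j(x,y)-\nabla_xF_j(x',y)\|&\le L^j_{xx}\|x-x'\|,\label{A1}\\
\|\nabla_yF_j(x,y)-\nabla_yF_j(x,y')\|&\le L^j_{yy}\|y-y'\|,\label{A2}\\
\sum\nolimits_j\|\nabla_xF_j(x,y)-\nabla_xF_j(x,y')\|^2&\le L_{xy}^2\|y-y'\|^2,\label{A3}\\
\sum\nolimits_j\|\nabla_yF_j(x,y)-\nabla_yF_j(x',y)\|^2&\le L_{xy}^2\|x-x'\|^2.\label{A4}
\end{align}
Note that the coupling constant of the function $\sum_jF_j$ can be as large as $\sqrt nL_{xy}$. Put
$$\kappa_x=\frac{L_x}{\mu_x},\quad\kappa_y=\frac{L_y}{\mu_y},\quad a_j=\frac{L^j_{xx}}{\mu_x},\quad b_j=\frac{L^j_{yy}}{\mu_y},\quad c=\frac{L_{xy}}{\sqrt{\mu_x\mu_y}}.$$
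We allow $p\ge0$ of the summands to be \emph{marked}. A marked $F_j$, taken alone, also satisfies \eqref{A3}--\eqref{A4} with a constant $c_j\sqrt{\mu_x\mu_y}$, where $c_j\le c$. For unmarked summands we put $c_j=c$. All constants are known to the method.

One call to $F_j$ returns the vector $G_j(z)=(\nabla_xF_j(z),-\nabla_yF_j(z))$ at one point $z=(x,y)$. Let $z^*=(x^*,y^*)$ be the saddle point and $z^0=(x^0,y^0)$ the starting point. For $0<\varepsilon\le1/2$, we call $z$ an \emph{$\varepsilon$-solution} if
$$\mu_x\|x-x^*\|^2+\mu_y\|y-y^*\|^2\le\varepsilon^2\big(\mu_x\|x^0-x^*\|^2+\mu_y\|y^0-y^*\|^2\big).$$

It is convenient to pass to a monotone equation. Rescale $x$ and $y$ so that $\mu_x=\mu_y=1$, and regard $r-\frac12\|x\|^2$ and $\frac12\|y\|^2-h$ as two further summands. Their constants $(a_j,b_j)$ are $(\kappa_x,0)$ and $(0,\kappa_y)$, and they contribute nothing to \eqref{A3}--\eqref{A4}. We obtain a special case of the \emph{normalized problem}
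\begin{equation}\label{N}
T(z):=z-v+\sum\nolimits_jG_j(z)=0 .
\end{equation}
Here $v$ is a known vector, and the $G_j$ come from convex--concave functions satisfying \eqref{A1}--\eqref{A4} with constants $a_j,b_j,c$. Each $G_j$ is monotone and $(a_j+b_j+c)$-Lipschitz. Hence
\begin{equation}\label{EB}
\|z-z^*\|\le\|T(z)\|\le\Lambda\|z-z^*\|,\qquad\Lambda:=2+c+\sum\nolimits_j(a_j+b_j+c).
\end{equation}
In our results $\tO(\cdot)$ hides a constant factor and a power of $\ln\Lambda$. The factor and the exponent depend only on $p$.

The lower bounds concern \emph{zero-respecting} methods \cite{CDHS}. Such a method starts at $z^0=0$. A coordinate is \emph{discovered} once it has been nonzero in some oracle answer, and all queries and the output must be supported on discovered coordinates. Otherwise the choice of oracles and points is arbitrary, and it may be adaptive and random. The class contains all methods whose $x$- and $y$-iterates stay in the linear spans of the corresponding partial gradients received so far.

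\section{Main results}

Define
$$K(a,b,c)=1+\sqrt{a+b}+c+\sqrt{c\sqrt{ab}}.$$
To compare with the literature we also use the \emph{finite-sum form} $F_j=\Phi_j/n$. In this form every $\Phi_j$ satisfies \eqref{A1}--\eqref{A2} with constants $\bar a\mu_x$ and $\bar b\mu_y$. The functions $\Phi_j$ have \emph{mean-square coupling} $\bar c$ if they satisfy \eqref{A3}--\eqref{A4} with averages in place of sums and with the constant $\bar c\sqrt{\mu_x\mu_y}$. Then
\begin{equation}\label{FS}
a_j=\bar a/n,\qquad b_j=\bar b/n,\qquad c=\bar c/\sqrt n .
\end{equation}
They have \emph{individual coupling} $\bar c$ if each $\Phi_j$ alone satisfies \eqref{A3}--\eqref{A4} with that constant. This is a stronger assumption.

The best bounds known to us are as follows, with logarithmic factors omitted.

\begin{enumerate}
\item[1)] For $n=1$, the bound $\sqrt{\kappa_x}$ for $\nabla r$ was obtained in \cite{ADSGK}. With one oracle for the whole objective, a bound of the form $K$ follows by rescaling from Wang and Li \cite{WL}. By \cite[Theorem 2.2]{Pod}, $\sqrt{\kappa_x}$, $\sqrt{\kappa_y}$ and $K(a_1,b_1,c)$ calls to $r$, $h$ and $F_1$ suffice simultaneously. By \cite[Theorem 2.3]{Pod}, each of these three numbers is, up to an absolute factor, a lower bound on the worst-case expected number of corresponding calls. This holds for every randomized method that finds a $\frac12$-solution with probability $2/3$ in all dimensions.
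\item[2)] For fixed $n$, the sliding method of Borodich, Gasnikov and Kovalev \cite{BGK} treats each $G_j$ as a monotone operator. It uses $1+a_j+b_j+c_j$ calls to $F_j$. Separate counts for blocks of variables are studied in \cite{Ng}.
\item[3)] Variance reduction for saddle-point problems was developed in \cite{PB,AM,Tom}. Under individual coupling, Jin, Sidford and Tian \cite{JST} need $n+\sqrt n(\bar a+\bar b+\bar c)$ calls. Applying \cite{Pod} to the whole sum gives $nK(\bar a,\bar b,\bar c)$. With a single mean-square smoothness constant $L$, Luo et al.\ \cite{Luo} obtain $\sqrt{n(\sqrt n+L/\mu_x)(\sqrt n+L/\mu_y)}$.
\item[4)] For $\mu_x=\mu_y=\mu$, Han, Xie and Zhang \cite{HXZ} prove lower bounds for incremental linear-span methods. These are $n+\sqrt nL/\mu$ under mean-square smoothness, and $n+L/\mu$ when every summand is $L$-smooth.
\end{enumerate}

We now state the results of this paper.

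\medskip
i) The main result is that the complexities separate for any number of nonlinear summands.

\begin{theorem}\label{T1}
Fix $p\ge0$. Under the assumptions of Section 2 there is a randomized method that returns an $\varepsilon$-solution of \eqref{P} with probability one. Its expected numbers of calls are, simultaneously,
$$\tO\Big(\sqrt{\kappa_x}\ln\frac1\varepsilon\Big)\ \text{ to }\nabla r,\qquad\tO\Big(\sqrt{\kappa_y}\ln\frac1\varepsilon\Big)\ \text{ to }\nabla h,$$
$$\tO\Big(K(a_j,b_j,c_j)\ln\frac1\varepsilon\Big)\ \text{ to }F_j,\qquad j=1,\dots,n.$$
\end{theorem}

With $p=0$, the number of summands enters these bounds only through $\ln\Lambda$. With $p=n$ fixed, every summand is charged according to its own three constants. Each bound is optimal up to logarithms among all randomized methods: set the other couplings to zero and apply the lower bound quoted in 1).

\medskip
ii) The bounds for the summands are also needed together, on a single problem.

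\begin{theorem}\label{T2}
Let $p=0$, $a_j,b_j,c\ge0$ and $\varepsilon\le1/30$. There is a problem \eqref{P} with these constants, in sufficiently large dimension, on which every run of a zero-respecting method that outputs an $\varepsilon$-solution makes
$$\Omega\Big(\sum_{j=1}^nK(a_j,b_j,c)\Big)$$
calls to $F_1,\dots,F_n$. If $\max\{a_j,b_j,c\}\ge1$ for all $j$, the bound holds with the additional factor $\ln(1/\varepsilon)$.
\end{theorem}

Substituting \eqref{FS} into Theorems \ref{T1} and \ref{T2} gives the complexity of finite sums.

\begin{corollary}\label{C1}
In the finite-sum form with convex--concave $\Phi_j$ and mean-square coupling $\bar c$, an $\varepsilon$-solution can be found with $\tO(N\ln(1/\varepsilon))$ expected calls to the summands, where
\begin{equation}\label{main}
N=n+\sqrt{n(\bar a+\bar b)}+\sqrt n\,\bar c+n^{1/4}\sqrt{\bar c\sqrt{\bar a\bar b}} .
\end{equation}
For $\varepsilon\le1/30$, zero-respecting methods need $\Omega(N)$ calls.
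\end{corollary}

For example, let $\bar a=\bar b=n^3$ and $\bar c=n^{3/2}$. Then \cite{JST} gives $n^{7/2}$, the method of \cite{Pod} applied to the whole sum gives $n^{13/4}$, and \eqref{main} gives $n^{5/2}$.

\medskip
iii) The sum of squares in \eqref{A3}--\eqref{A4} cannot be replaced by a maximum over $j$, at least for zero-respecting methods.

\begin{theorem}\label{T3}
Let $\bar c\ge\sqrt n$ and $\varepsilon\le1/30$. There is a problem in finite-sum form, in sufficiently large dimension, with $\kappa_x=\kappa_y=1$ and bilinear summands $\Phi_j=\la A_jx,y\ra$ satisfying $\|A_j\|\le\bar c\sqrt{\mu_x\mu_y}$, with the following property. Every run of a zero-respecting method that outputs an $\varepsilon$-solution makes $\Omega(\sqrt n\,\bar c\ln(1/\varepsilon))$ calls to the summands.
\end{theorem}

In particular, suppose that every $\Phi_j$ is convex--concave with an $L$-Lipschitz gradient, where $L\ge\max\{\mu_x,\mu_y\}$. Then the complexity of zero-respecting methods is $n+\sqrt nL/\sqrt{\mu_x\mu_y}$, up to logarithms. Here the lower bound $\Omega(n)$ is Theorem \ref{T2} with zero constants. This closes the gap between 3) and 4) for individually smooth convex--concave summands.

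One case is not settled. Under individual coupling with three different constants, Theorem \ref{T2} with $c=\bar c/n$ and Theorem \ref{T3} give the lower bound \eqref{main} without the factor $n^{1/4}$ in the last term. For this smaller class we therefore prove near-optimality only when the last term of \eqref{main} does not dominate.

\section{Auxiliary statements and derivation of the main results}

A \emph{solver} for a normalized problem is a randomized procedure that, from any point $z^0$, returns $z$ with $\E\|z-z^*\|^2\le\frac14\|z^0-z^*\|^2$. Its \emph{cost} in summand $j$ is a bound, at least $1$, on the expected number of calls to $G_j$. This bound may depend only on the constants of the problem. The first lemma collects two standard devices.

\begin{lemma}\label{L1}
(a) Let $\sigma\in(0,1]$. Repeating a solver yields a point $z$ with $\|T(z)\|\le\sigma\|z-z^0\|$ at $O(\ln(\Lambda/\sigma))$ times the cost of one run.

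(b) Let $T'$ be the operator of another normalized problem, possibly depending on $z^0$, with $\|T'(z^*)\|\le\frac14\|z^0-z^*\|$. Then three consecutive runs of a solver for $T'$, started at $z^0$, form a solver for $T$.
\end{lemma}

The next lemma weakens the coupling and balances the two curvatures of each summand. It is a constant-step variant of the asymmetric accelerated proximal steps of \cite{KG,Pod}, with a relative error test as in \cite{SS}. The modification is that every summand has its own averaging parameter and its own choice of the averaged variable.

\begin{lemma}\label{L2}
Let $t\ge1$ be a power of two. A solver for \eqref{N} can be assembled from an expected number $O(t\ln\Lambda\,\ln(t\Lambda))$ of runs of solvers for auxiliary normalized problems. These problems have one summand for each original summand, and a call to it costs one call to the original. Their constants satisfy
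\begin{equation}\label{new}
a_j'b_j'=\frac{a_jb_j}{t^2},\qquad a_j'+b_j'\le\frac{3\sqrt{a_jb_j}}t+\frac{2(a_j+b_j)}{t^2},\qquad c'=\frac{c\sqrt{2+2\log_2t}}t,
\end{equation}
and $\Lambda'\le2\Lambda$. A marked summand has $c_j'=c_j/t$. A summand that depends on only one of the variables $x,y$ keeps this property.
\end{lemma}

We come to the central step. For $w=(w_x,w_y)$ define
\begin{align*}
\varphi_j(w)&=F_j(w_x,y^*)-F_j(x^*,w_y)-\la G_j(z^*),w-z^*\ra,\\
e_j(w)&=G_j(w)-G_j(z^*)-\nabla\varphi_j(w).
\end{align*}
The function $\varphi_j$ is convex, its gradient is Lipschitz with constant $D_j=\max\{1,a_j,b_j\}$, and it attains its minimum $0$ at $z^*$. Moreover,
$$e_j(w)=\big(\nabla_xF_j(w)-\nabla_xF_j(w_x,y^*),\ \nabla_yF_j(x^*,w_y)-\nabla_yF_j(w)\big),$$
so \eqref{A3}--\eqref{A4} give
\begin{equation}\label{e}
\sum\nolimits_j\|e_j(w)\|^2\le c^2\|w-z^*\|^2 .
\end{equation}

Thus $G_j-G_j(z^*)$ is an inexact gradient of the unknown function $\varphi_j$. If it is used directly at an averaged point $w$, while the current iterate is $z$, the analysis contains the error $\la\sum_je_j(w),z-z^*\ra$. The vector $\sum_je_j(w)$ can have norm $\sqrt n\,c\|w-z^*\|$. The following lemma replaces this error by the left-hand side of \eqref{e}.

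\begin{lemma}\label{L3}
Let the points $z,w,u$ satisfy
\begin{equation}\label{corr}
\|G_j(u)-G_j(w)+u-z\|\le\tfrac12\|u-z\|.
\end{equation}
Then
$$\la G_j(u)-G_j(z^*),z-z^*\ra-\tfrac12\|G_j(u)-G_j(w)\|^2\ \ge\ \varphi_j(w)+\la\nabla\varphi_j(w),z-w\ra-\|e_j(w)\|^2 .$$
If $c\le1/4$, then for given $z,w$ a point $u$ satisfying \eqref{corr} can be computed deterministically with $O(\sqrt{D_j}\ln(2D_j))$ calls to $G_j$.
\end{lemma}

The point $u$ is an approximate proximal step of the kind used in Point-SAGA \cite{Def}. We use it as a rare correction inside an accelerated method. That method has the snapshot momentum of Katyusha \cite{AZ} in loopless form \cite{KHR}, and it is driven by Poisson clocks as in \cite{Even}.

Let $J_k=\{j:4^{k-1}<D_j\le4^k\}$ for $k=0,\dots,m-1$, where $m=O(\ln\Lambda)$ is chosen so that these sets cover all summands. Put $\nu_k=2^{k+1}m$ and $\pi_k=2^k/m$.

\begin{algo}[Accelerated method with rare proximal corrections]\label{alg}
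Start with $z=w=w_0=\dots=w_{m-1}=z^0$, and store $G_j(w_k)$ for $j\in J_k$. Between events the snapshots $w_k$ are constant and
$$\dot z=v-z-\sum_k\sum_{j\in J_k}G_j(w_k),\qquad\dot w=z-w+\sum_k\pi_k(w_k-w).$$
Independent Poisson clocks trigger the following events.
\begin{enumerate}
\item For each $k$ and $j\in J_k$, at rate $\nu_k$: set $z\leftarrow z-(G_j(w)-G_j(w_k))/\nu_k$.
\item For each $k$, at rate $\nu_k$: set $w_k\leftarrow w$ and recompute $G_j(w_k)$ for $j\in J_k$.
\item For each $j$, at rate $1$: compute $u_j$ satisfying \eqref{corr} and set $z\leftarrow z-(G_j(u_j)-G_j(w))$.
\end{enumerate}
Output $z$ at time $8\ln(12\Lambda)$.
\end{algo}

The differential equation is linear with known coefficients, so following it requires no oracle calls.

\begin{lemma}\label{L4}
If $c\le1/4$, Algorithm \ref{alg} is a solver of cost $O(\sqrt{D_j}\ln^2\Lambda)$ in summand $j$.
\end{lemma}

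\begin{proof}[Proof of Theorem \ref{T1}]
Mark the two summands that come from $r$ and $h$, with $c_j=0$. It suffices to construct a solver of cost $\tO(K(a_j,b_j,c_j))$ in each summand. Indeed, Lemma \ref{L1}(a) with $\sigma=1/3$ and \eqref{EB} then give a point with $\|z-z^*\|\le\frac13\|z-z^0\|$. Such a point satisfies $\|z-z^*\|\le\frac12\|z^0-z^*\|$, and we repeat this $\lceil\log_2(1/\varepsilon)\rceil$ times.

By \eqref{new}, for every $\gamma\ge0$,
\begin{equation}\label{count}
tK(a_j',b_j',\gamma/t)\le t+\sqrt{3t\sqrt{a_jb_j}}+2K(a_j,b_j,\gamma).
\end{equation}

\emph{Step 1: a solver that ignores the marks.} Let $t$ be the least power of two for which $c'\le1/4$. Then $t=\tO(1+c)$. Apply Lemma \ref{L2}, and solve the auxiliary problems by Lemma \ref{L4}. By \eqref{count} with $\gamma=0$, the cost in summand $j$ is
$$\tO\big(tK(a_j',b_j',0)\big)=\tO\big(K(a_j,b_j,c)\big).$$

\emph{Step 2: marked summands.} We distinguish two kinds of marked summands. A two-variable summand has weight $3$ and threshold $c_j$. A one-variable summand, for which $a_jb_j=c_j=0$, has weight $1$ and threshold $\sqrt{a_j+b_j}$. We use induction on the total weight, which is initially at most $3p+2$.

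If there are no marked summands, Step 1 gives the claim. It also does so if all thresholds exceed $1+c$. In that case all marked summands are one-variable, and $K(a_j,b_j,c)\le2K(a_j,b_j,0)$ for each of them.

Otherwise let summand $i$ have the least threshold $\tau\le1+c$. Apply Lemma \ref{L2} with the least power of two $t\ge\max\{1,4\tau\}$. For every $j$, either $t=O(1+c_j)$, or $a_jb_j=0$ and $t=O(1+\sqrt{a_j+b_j})$. Also $tc_j'=\tO(c_j)$. Hence \eqref{count} gives
\begin{equation}\label{inv}
tK(a_j',b_j',c_j')=\tO\big(K(a_j,b_j,c_j)\big).
\end{equation}

Consider an auxiliary problem with starting point $(\bar x,\bar y)$, and let $H$ be its $i$-th summand. If $H$ is two-variable, its coupling constant is at most $1/4$. Replace it by the two marked one-variable summands $H(x,\bar y)$ and $H(\bar x,y)$, as in the alternating scheme of \cite{WL}. If $H$ is one-variable, its gradient is $\frac14$-Lipschitz by \eqref{new}. Replace it by its linearization at the starting point, and absorb this linear function into $v$.

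In both cases Lemma \ref{L1}(b) applies, and the total weight decreases. By induction the auxiliary problem has a solver of cost $\tO(K(a_j',b_j',c_j'))$ in each summand. Now \eqref{inv} proves the claim. There are at most $3p+3$ levels of recursion, and $\Lambda$ grows by a bounded factor at each, so the hidden factor has the stated form.
\end{proof}

For Theorem \ref{T2} we need a hard problem with one summand. The idea behind the term $\sqrt{c\sqrt{ab}}$ is due to \cite{Pod}: distant coordinates are joined by a link whose derivatives in the later coordinates vanish when those coordinates are zero. The appendix gives a self-contained construction with an explicit piecewise quadratic link.

\begin{lemma}\label{L5}
There is an absolute constant $C$ with the following property. Let $\max\{a,b,c\}\ge1$, and let $\bar N$ be a positive integer. Then there is a normalized problem with one summand, constants $a,b,c$, and any prescribed value of $\|z^*\|>0$, such that
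$$\|z-z^*\|\ge\tfrac1{15}\exp\big(-CN/K(a,b,c)\big)\|z^*\|$$
for every $z$ supported on the coordinates discovered after $N\le\bar N$ zero-respecting calls. The support of $v$ counts as discovered from the start.
\end{lemma}

In both lower bounds we take $r(x)=\frac12\|x\|^2-\la v_x,x\ra$ and $h(y)=\frac12\|y\|^2-\la v_y,y\ra$ in normalized variables. Calls to these functions discover only the support of $v$.

\begin{proof}[Proof of Theorem \ref{T2}]
Put $K_j=K(a_j,b_j,c)$ and $\mathcal K=\sum_jK_j$. First suppose that $\max\{a_j,b_j,c\}\ge1$ for all $j$. Place $n$ problems from Lemma \ref{L5} on disjoint blocks of coordinates, with the $j$-th solution of squared norm $K_j$. Take $\bar N$ larger than the bound to be proved. Since the blocks are disjoint, \eqref{A3}--\eqref{A4} hold with the constant $c$.

Only calls to $F_j$ discover new coordinates of block $j$. Consider a run with $N_j$ such calls, where $N=\sum_jN_j\le\bar N$. By Jensen's inequality its output satisfies
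$$\frac{\|z-z^*\|^2}{\|z^*\|^2}\ge\frac1{225}\sum_j\frac{K_j}{\mathcal K}e^{-2CN_j/K_j}\ge\frac1{225}e^{-2CN/\mathcal K}.$$
An $\varepsilon$-solution therefore requires $N\ge C^{-1}\mathcal K\ln(1/(15\varepsilon))=\Omega(\mathcal K\ln(1/\varepsilon))$.

In general, the indices with $\max\{a_j,b_j,c\}<1$ have $K_j<5$. If they contribute at most half of $\mathcal K$, set these summands to zero and use the argument above. Otherwise $\mathcal K\le10n$, and we take $v=0$ and $F_j(x,y)=-x_j$. Then $x_j^*=1$, and coordinate $j$ is discovered only by a call to $F_j$. Thus $N\ge(1-\varepsilon^2)n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Index the coordinates by the words $\omega$ of length $|\omega|\le M$ in the alphabet $\{1,\dots,n\}$. Words of even length belong to $x$, and words of odd length to $y$. Let the matrix $S_j$ map the basis vector of $\omega$ to that of $\omega j$ when $|\omega|<M$, and to zero otherwise. Put
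$$G_j=\frac{\bar c}{2n}\,(S_j^{\top}-S_j).$$
This matrix is skew-symmetric, exchanges the $x$- and $y$-coordinates, and has norm at most $\bar c/n$. Hence it comes from a bilinear function $\Phi_j/n$ of the required kind.

Put $\lambda=\bar c/\sqrt n\ge1$, and define $q\in(0,1)$ by $q^{-1}-q=2/\lambda$. Then $q\ge e^{-1/\lambda}$. Let $\tilde z_\omega=(q/\sqrt n)^{|\omega|}$, so that the words of length $l$ carry the squared norm $q^{2l}$. For $0<|\omega|<M$,
$$\Big(\tilde z+\sum\nolimits_jG_j\tilde z\Big)_\omega=\Big(1+\frac\lambda2(q-q^{-1})\Big)\tilde z_\omega=0 .$$
Choose $v$ supported on the empty word so that $T(\tilde z)$ vanishes there too. The remaining residual has norm $O(q^M)$ as $M\to\infty$. Thus $\|z^*-\tilde z\|\to0$ by \eqref{EB}.

A call to $G_j$ can only append or delete a final letter $j$. By induction, after calls to the summands $j_1,\dots,j_N$, every discovered word is a subsequence of $j_1\dots j_N$. For $l\ge l_0:=\lfloor6N/n\rfloor+1$, the discovered fraction of the words of length $l$ is therefore at most
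$$\binom Nl n^{-l}\le\Big(\frac{eN}{nl}\Big)^l\le\frac12 .$$
So the output satisfies $\|z-\tilde z\|^2\ge\frac12\sum_{l=l_0}^Mq^{2l}$. Fix $\bar N$ larger than the bound to be proved, and take $M$ large enough. Then for all $N\le\bar N$,
$$\|z-z^*\|\ge\tfrac12q^{l_0}\|z^*\|\ge\tfrac16e^{-6N/(n\lambda)}\|z^*\|.$$
Since $n\lambda=\sqrt n\,\bar c$, the theorem follows.
\end{proof}

\section{Conclusion}

We have considered unconstrained smooth strongly convex--strongly concave problems with many convex--concave summands. Under the sum-of-squares coupling condition, one randomized method attains the single-summand complexity for all summands at once, up to logarithms. This determines, up to logarithms, the complexity of zero-respecting methods for finite sums with mean-square coupling. It does the same for finite sums of individually $L$-smooth convex--concave functions.

Several questions remain. We do not know whether the factor $n^{1/4}$ in \eqref{main} is necessary under individual coupling. The power of the logarithm in Theorem \ref{T1} grows with $p$, so the theorem does not give nearly optimal bounds for an unbounded number of different coupling constants. It would also be useful to allow constraints, and to extend Theorems \ref{T2} and \ref{T3} to arbitrary randomized methods.

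\section{Appendix}

Throughout the appendix, $R=\|z^0-z^*\|$.

\subsection{Proof of Lemma \ref{L1}}

(a) Let $z^k$ be the result of $k$ runs. Evaluate $T(z^k)$ for $k=0,1,\dots$, and stop when the required inequality holds. If $R=0$, this happens at $k=0$. Otherwise, by \eqref{EB}, the inequality holds whenever $\|z^k-z^*\|\le\sigma R/(2\Lambda)$, because then $\|z^k-z^0\|\ge R/2$. By Markov's inequality, the probability of continuing after $k$ runs is at most $4^{1-k}\Lambda^2/\sigma^2$. The expected number of runs is thus $O(\ln(\Lambda/\sigma))$. The cost bound for each run holds conditionally on the past, which gives the claim.

(b) The zero $z'$ of $T'$ satisfies $\|z'-z^*\|\le R/4$ by \eqref{EB}. After three runs,
$$\big(\E\|z-z^*\|^2\big)^{1/2}\le\tfrac18\cdot\tfrac54R+\tfrac14R<\tfrac12R .$$

\subsection{Proof of Lemma \ref{L2}}

We describe a summand with $a_j\ge b_j$. For $a_j<b_j$, exchange the roles of $x$ and $y$ and change the sign of the function.

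Let $\theta_j$ be the least element of $\{1,\frac12,\dots,\frac1t\}$ with $\theta_j^2a_j\ge b_j$, and put $s_j=(1-\theta_j)/\theta_j$. Along with the iterates $z^k=(x^k,y^k)$ we keep the averages
$$\xi_j^0=x^0,\qquad\xi_j^{k+1}=(1-\theta_j)\xi_j^k+\theta_jx^{k+1}.$$
At step $k$ define the convex--concave function
$$H_j^k(x,y)=\theta_j^{-1}F_j\big((1-\theta_j)\xi_j^k+\theta_jx,\ y\big)-s_j\la\nabla_yF_j(\xi_j^k,y^k),y\ra,$$
and let $G_j^k=(\nabla_xH_j^k,-\nabla_yH_j^k)$. Forming $H_j^k$ takes one call to $F_j$, which is absorbed by the cost of a solver. The auxiliary problem is
$$T_k(z):=z-\frac{tz^k+v}{t+1}+\frac1{t+1}\sum\nolimits_jG_j^k(z)=0 .$$
Starting from $z^k$, use Lemma \ref{L1}(a) to find $z^{k+1}$ with
\begin{equation}\label{rel}
\|T_k(z^{k+1})\|\le\frac1{2\sqrt t}\|z^{k+1}-z^k\|.
\end{equation}

\emph{The constants.} We may take $a_j'=\theta_ja_j/t$ and $b_j'=b_j/(\theta_jt)$, and $c_j'=c_j/t$ for marked summands. The choice of $\theta_j$ gives
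$$b_j/\theta_j\le\sqrt{a_jb_j},\qquad\theta_ja_j\le\max\{2\sqrt{a_jb_j},\,a_j/t\},$$
which proves the first two relations in \eqref{new}.

Group the summands by the value of $\theta_j$ and by the averaged variable. There are at most $2+2\log_2t$ groups. Within a group the averages $\xi_j^k$ coincide, so all the $F_j$ are evaluated at a common point. Therefore the functions $H_j^k$ of one group satisfy \eqref{A3}--\eqref{A4} with the constant $c$; the factors $\theta_j$ and $\theta_j^{-1}$ cancel. Summing over the groups gives the value of $c'$. Finally, $a_j'+b_j'\le2(a_j+b_j)$ and $c'\le2c$, so $\Lambda'\le2\Lambda$.

\emph{An inequality for one summand.} We drop the index $j$. Subtracting from $F$ its affine approximation at $z^*$ changes $G^k$ into $G^k-G(z^*)$. Denote the resulting function again by $F$, so that $F(x^*,y)\le0\le F(x,y^*)$ for all $x,y$. Put
$$\zeta^k=\nabla_yF(\xi^k,y^k),\qquad W^k=F(\xi^k,y^k)+\la\zeta^k,y^*-y^k\ra .$$
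By concavity, $W^k\ge F(\xi^k,y^*)\ge0$. By smoothness, $W^0\le\frac32(a+b+c)R^2$.

We have $x^{k+1}-x^*=(\xi^{k+1}-x^*)+s(\xi^{k+1}-\xi^k)$. Convexity in $x$, followed by concavity in $y$, gives
\begin{align*}
\la\nabla_xF(\xi^{k+1},y^{k+1}),x^{k+1}-x^*\ra
&\ge(1+s)F(\xi^{k+1},y^{k+1})-F(x^*,y^{k+1})-sF(\xi^k,y^{k+1})\\
&\ge(1+s)F(\xi^{k+1},y^{k+1})-sF(\xi^k,y^k)-s\la\zeta^k,y^{k+1}-y^k\ra .
\end{align*}
Add the $y$-part $\la s\zeta^k-(1+s)\zeta^{k+1},y^{k+1}-y^*\ra$ to both sides. In the original notation the result is
\begin{equation}\label{pass}
\la G_j^k(z^{k+1})-G_j(z^*),z^{k+1}-z^*\ra\ge\theta_j^{-1}\big(W_j^{k+1}-(1-\theta_j)W_j^k\big).
\end{equation}

\emph{Convergence.} Since $T(z^*)=0$,
$$(t+1)T_k(z^{k+1})=t(z^{k+1}-z^k)+(z^{k+1}-z^*)+\sum\nolimits_j\big(G_j^k(z^{k+1})-G_j(z^*)\big).$$
Take the inner product with $z^{k+1}-z^*$. By \eqref{rel}, the left-hand side becomes at most
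$$\sqrt t\,\|z^{k+1}-z^k\|\,\|z^{k+1}-z^*\|\le\tfrac t2\|z^{k+1}-z^k\|^2+\tfrac12\|z^{k+1}-z^*\|^2 .$$
Define $U^k=\frac{t+1}2\|z^k-z^*\|^2+\sum_jW_j^k/\theta_j$. Using \eqref{pass} and $\theta_j\ge1/t$, we obtain
$$U^{k+1}\le\frac t2\|z^k-z^*\|^2+\sum_j\frac{1-\theta_j}{\theta_j}W_j^k\le\frac t{t+1}\,U^k .$$
Since $U^0\le2t\Lambda R^2$, it follows that $\|z^k-z^*\|^2\le4\Lambda e^{-k/(t+1)}R^2$. Thus $\lceil(t+1)\ln(16\Lambda)\rceil$ steps form a solver. Each step takes $O(\ln(t\Lambda))$ runs in expectation.

\subsection{Proof of Lemma \ref{L3}}

We drop the index $j$ and put $g=G(u)-G(w)$. Convexity in $x$ and concavity in $y$ give $\la G(u),u-z^*\ra\ge F(u_x,y^*)-F(x^*,u_y)$. Together with the convexity of $\varphi$, this yields
$$\la G(u)-G(z^*),u-z^*\ra\ge\varphi(u)\ge\varphi(w)+\la\nabla\varphi(w),u-w\ra .$$
Add the identity
$$\la G(u)-G(z^*),z-u\ra=\la\nabla\varphi(w)+g+e(w),z-u\ra .$$
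We get
$$\la G(u)-G(z^*),z-z^*\ra\ge\varphi(w)+\la\nabla\varphi(w),z-w\ra+\la g,z-u\ra+\la e(w),z-u\ra .$$
By \eqref{corr},
$$\la g,z-u\ra-\tfrac12\|g\|^2=\tfrac12\|z-u\|^2-\tfrac12\|g-(z-u)\|^2\ge\tfrac38\|z-u\|^2 .$$
Also $\la e(w),z-u\ra\ge-\|e(w)\|^2-\frac14\|z-u\|^2$. This proves the inequality.

To compute $u$, put $v'=z+G(w)$ and consider the normalized problem $u-v'+G(u)=0$, with solution $u^*$. Condition \eqref{corr} is the test of Lemma \ref{L1}(a) with starting point $z$ and $\sigma=1/2$. It remains to give a deterministic solver of cost $O(\sqrt D)$.

Given $u^0$, consider the $1$-strongly convex function
$$f(u)=\tfrac12\|u-v'\|^2+F(u_x,u_y^0)-F(u_x^0,u_y),$$
whose gradient is $(1+D)$-Lipschitz. Its minimizer $u'$ satisfies
$$\|u'-u^*\|\le\|\nabla f(u^*)\|\le c\|u^0-u^*\|\le\tfrac14\|u^0-u^*\|.$$
Nesterov's fast gradient method \cite{Nes} gives $f(u^k)-f(u')\le4(1+D)\|u^0-u'\|^2/k^2$. After $k=O(\sqrt D)$ steps we therefore have $\|u^k-u'\|\le\frac15\|u^0-u'\|\le\frac14\|u^0-u^*\|$. Hence $\|u^k-u^*\|\le\frac12\|u^0-u^*\|$.

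\subsection{Proof of Lemma \ref{L4}}

Put $\psi(w)=\frac12\|w-z^*\|^2+\sum_j\varphi_j(w)$, and define
$$V=\tfrac12\|z-z^*\|^2+\psi(w)+\sum_k\lambda_k\psi(w_k),\qquad\lambda_k=\frac{\pi_k+1/(4m)}{\nu_k}\le\frac1m,$$
$$B_k=\psi(w_k)-\psi(w)-\la\nabla\psi(w),w_k-w\ra .$$
Let $\mathcal L$ be the generator of the process: the derivative along the flow, plus the sum of the increments at events multiplied by their rates. We show that $\mathcal LV\le-V/8$.

Since $v=z^*+\sum_jG_j(z^*)$, the flow and the events of types 1 and 3 give
\begin{align*}
\mathcal L\tfrac12\|z-z^*\|^2={}&-\|z-z^*\|^2+\sum_k\frac1{2\nu_k}\sum_{j\in J_k}\|G_j(w)-G_j(w_k)\|^2\\
&-\sum_j\Big(\la G_j(u_j)-G_j(z^*),z-z^*\ra-\tfrac12\|G_j(u_j)-G_j(w)\|^2\Big).
\end{align*}
Here $u_j$ is the point that an event of type 3 would compute in the current state.

By \eqref{e} and $c\le1/4$, we have $\sum_j\|e_j(w)\|^2\le\psi(w)/8$ at every point $w$. Also
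$$\tfrac12\|w-z^*\|^2+\la w-z^*,z-w\ra\le\tfrac12\|z-z^*\|^2.$$
By Lemma \ref{L3}, the last sum over $j$ is therefore at least
$$\tfrac78\psi(w)+\la\nabla\psi(w),z-w\ra-\tfrac12\|z-z^*\|^2 .$$

For the events of type 1 we use
$$\|G_j(w)-G_j(w_k)\|^2\le2\|\nabla\varphi_j(w)-\nabla\varphi_j(w_k)\|^2+4\|e_j(w)\|^2+4\|e_j(w_k)\|^2$$
and the standard inequality for smooth convex functions,
$$\|\nabla\varphi_j(w)-\nabla\varphi_j(w_k)\|^2\le2D_j\big(\varphi_j(w_k)-\varphi_j(w)-\la\nabla\varphi_j(w),w_k-w\ra\big).$$
Since $D_j\le4^k$ on $J_k$, $2\cdot4^k/\nu_k=\pi_k$ and $\nu_k\ge2m$, these give
$$\frac1{2\nu_k}\sum_{j\in J_k}\|G_j(w)-G_j(w_k)\|^2\le\pi_kB_k+\frac{\psi(w)+\psi(w_k)}{8m}.$$

The other terms of $V$ satisfy
\begin{align*}
\mathcal L\psi(w)&=\la\nabla\psi(w),z-w\ra+\sum_k\pi_k\big(\psi(w_k)-\psi(w)-B_k\big),\\
\lambda_k\mathcal L\psi(w_k)&=\Big(\pi_k+\frac1{4m}\Big)\big(\psi(w)-\psi(w_k)\big).
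\end{align*}
When we add these relations, the inner products and all terms with $\pi_k$ cancel. What remains is
$$\mathcal LV\le-\frac12\|z-z^*\|^2-\frac12\psi(w)-\frac1{8m}\sum_k\psi(w_k)\le-\frac V8 .$$

By \eqref{corr} and monotonicity, $\|u_j-z\|\le2\|G_j(z)-G_j(w)\|$. So each event multiplies the distance of the state from $(z^*,\dots,z^*)$ by at most a fixed factor. Between events this distance grows at most exponentially, and the number of events up to a given time is Poisson distributed. Hence all moments of the state are bounded on bounded time intervals, and Dynkin's formula applies. It gives $\E V(\tau)\le e^{-\tau/8}V(0)$.

We have $V(0)\le\frac12R^2+2\psi(z^0)\le\frac32\Lambda R^2$. Therefore $\E\|z-z^*\|^2\le R^2/4$ at time $\tau=8\ln(12\Lambda)$. The expected number of calls to $G_j$, for $j\in J_k$, is at most
$$1+2\nu_k\tau+O\big(\tau\sqrt{D_j}\ln(2D_j)\big)=O\big(\sqrt{D_j}\ln^2\Lambda\big).$$

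\subsection{Proof of Lemma \ref{L5}}

By symmetry assume $a\ge b$. The coordinates are arranged in levels $(x_i,y_i)$, $i=1,\dots,M$, and we put $x_i=y_i=0$ for $i>M$. We construct a function $F$ that is positively homogeneous of degree two, an integer $\rho\ge1$, a number $q\in(0,1)$, and a nonzero vector $\tilde z$ with levels $q^i(\tilde x,\tilde y)$. The numbers $\rho,q,\tilde x,\tilde y$ do not depend on $M$, and the following properties hold.
\begin{enumerate}
\item[(A)] If $z$ is supported on the first $k$ levels, then $G(z)$ is supported on the first $k+1$ levels.
\item[(B)] The vector $\tilde z+G(\tilde z)$ vanishes on the levels $\rho<i\le M-\rho$.
\item[(C)] We have $q^\rho\ge e^{-2}$ and $\ln(1/q)\le C/K(a,b,c)$.
\end{enumerate}

These properties imply the lemma. Let $v$ equal $\tilde z+G(\tilde z)$ on the first $\rho$ levels and zero elsewhere. Then $\|T(\tilde z)\|=O(q^M)$ as $M\to\infty$, so $\|z^*-\tilde z\|\to0$ by \eqref{EB}. After $N$ calls at most the first $\rho+N$ levels are discovered. For large $M$ and all $N\le\bar N$ this gives $\|z-z^*\|\ge\frac12q^{\rho+N}\|z^*\|$, and (C) yields the stated bound. By homogeneity, scaling $v$ gives any prescribed value of $\|z^*\|$.

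\emph{Quadratic chains.} Let $\lambda=\max\{\sqrt a,c\}\ge1$, and define $q$ by $q^{-1/2}-q^{1/2}=2/\lambda$. Then $\ln(1/q)\le2/\lambda$. We use the classical chains (see \cite{Nes,ZHZ})
\begin{align*}
F&=\frac a8\sum_i(x_i-x_{i+1})^2,&(\tilde x,\tilde y)&=(1,0),&&\text{if }\lambda=\sqrt a,\\
F&=\frac c2\sum_iy_i(x_i-x_{i+1}),&(\tilde x,\tilde y)&=(1,\sqrt q),&&\text{if }\lambda=c.
\end{align*}
They have the required constants, and (A), (B) hold with $\rho=1$ by substitution.

Property (C) holds whenever $\sqrt{c\sqrt{ab}}=O(\lambda)$. This is the case if $\sqrt{ab}<c$, or if $b$ or $c$ is bounded by an absolute constant. So it remains to treat the case
\begin{equation}\label{reg}
\sqrt{ab}\ge c\ge16C_1,\qquad b\ge2C_1,
\end{equation}
where $C_1$ is an absolute constant specified below.

\emph{The link.} Write $t_+=\max\{t,0\}$. For real $X,Y,X',Y'$ put $\delta=(X-X')-(Y-Y')$ and
\begin{multline*}
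\Psi(X,Y,X',Y')=Y'(X-X')+\tfrac12(Y-Y')^2+\tfrac12(\delta-X')_+^2\\
-\tfrac12(-\delta-Y')_+^2-\delta_+^2+\tfrac12(-\delta)_+^2 .
\end{multline*}
The gradient of $\Psi$ is Lipschitz. At $X'=Y'=0$ we have $\delta=X-Y$ and
\begin{equation}\label{block}
\begin{aligned}
\partial_{X'}\Psi&=-2\delta_+-(-\delta)_++2\delta_++(-\delta)_+=0,\\
\partial_{Y'}\Psi&=X-Y+\delta_++2(-\delta)_+-2\delta_+-(-\delta)_+=0 .
\end{aligned}
\end{equation}

The function $t\mapsto t^2-(t_0\pm t)_+^2$ is convex for every $t_0$. Only the fourth and fifth terms of $\Psi$ fail to be convex in $(X,X')$, so $\Psi+\frac32(X-X')^2$ is convex in $(X,X')$. Only the second, third and sixth terms fail to be concave in $(Y,Y')$, so $\Psi-\frac32(Y-Y')^2$ is concave in $(Y,Y')$.

\emph{The nonlinear chain.} Put $s=\sqrt{a/b}\ge1$, $X_i=\sqrt s\,x_i$ and $Y_i=y_i/\sqrt s$. For $\gamma\ge8$ and an integer $\rho\ge1$ define
$$F^0=\gamma\sum_{i=1}^M\Big[\Psi(X_i,Y_i,X_{i+\rho},Y_{i+\rho})+\frac{3\rho^2}2\big((X_i-X_{i+1})^2-(Y_i-Y_{i+1})^2\big)\Big].$$
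By the Cauchy--Schwarz inequality, the quadratic form $\rho^2\sum_i(X_i-X_{i+1})^2-\sum_i(X_i-X_{i+\rho})^2$ is nonnegative, and hence convex. Therefore $F^0$ is convex--concave. Property (A) follows from \eqref{block} and $\nabla\Psi(0)=0$.

Put $\eta=2/\gamma\le1/4$, define $q$ by $q^\rho=1-\eta$, and take $\tilde x=\tilde y=1$. At $\tilde z$ we have $X_i=sY_i>0$, and the $i$-th link has $\delta=\eta(X_i-Y_i)\in[0,X_{i+\rho}]$ for $i\le M-\rho$. So the gradient of this link equals that of $Y'(X-X')+\frac12(Y-Y')^2-\delta^2$. With $\chi=3\rho^2(1-q)^2/q$ we obtain, for $\rho<i\le M-\rho$,
\begin{align*}
-\partial_{X_i}F^0&=\gamma\Big(\eta+\frac{2\eta^2}{1-\eta}\Big)Y_i+\gamma\Big(\chi-\frac{2\eta^2}{1-\eta}\Big)X_i,\\
\partial_{Y_i}F^0&=\gamma\,\frac{\eta(1-2\eta)}{1-\eta}X_i+\gamma\Big(\chi+\frac{\eta^2}{1-\eta}\Big)Y_i .
\end{align*}
From $\eta\le\rho(1-q)\le\eta/(1-\eta)$ we get $3\eta^2\le\chi\le8\eta^2$. Since $\gamma\eta=2$, it follows that
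$$Y_i\le-\partial_{X_i}F^0\le8X_i,\qquad X_i\le\partial_{Y_i}F^0\le8X_i .$$
Hence there are $\alpha\in[0,8]$ and $\beta\in[0,8s]$, independent of $i$ and $M$, such that the function
$$F=F^0+\frac\alpha2\sum_iX_i^2-\frac\beta2\sum_iY_i^2$$
satisfies $\partial_{X_i}F=-Y_i$ and $\partial_{Y_i}F=X_i$ at $\tilde z$ on these levels. In the variables $x,y$ this is (B). The function $F$ is still convex--concave and satisfies (A).

\emph{The parameters.} There is an absolute constant $C_1$ such that the constants of $F$ in $x$, in $y$, and for the coupling are at most
$$C_1s\gamma\rho^2,\qquad C_1(\gamma\rho^2/s+1),\qquad C_1\gamma,$$
respectively. Choose $\gamma=c/(2C_1)$ and $\rho=\lfloor(\sqrt{ab}/c)^{1/2}\rfloor$. By \eqref{reg}, we have $\gamma\ge8$ and $\rho\ge1$, and the three constants are at most $a$, $b$ and $c$. Finally, $q^\rho\ge3/4$ and
$$\ln\frac1q\le\frac{2\eta}\rho=O\Big(\big(c\sqrt{ab}\big)^{-1/2}\Big).$$
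Use this chain if $\sqrt{c\sqrt{ab}}\ge\lambda$, and the quadratic chain otherwise. In both cases (C) holds, which completes the proof.

\end{document}
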